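# Eventual Periodicity of the Nullity of Two-Level Banded Toeplitz Matrices over $\mathbb F_p$ Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel banded Toeplitz matrices over $\mathbb F_p$ are the transition matrices of linear cellular automata with null boundary. With one level, their determinants and nullities are eventually periodic in the order. We prove that with two levels, for every prime $p$, no algorithm decides from a scalar band whether the nullity on the $n\times n$ grid is eventually periodic in $n$, or whether it is bounded. From a counter machine we construct a band whose nullity is eventually constant if the machine never halts, and grows linearly along an arithmetic progression if it halts. With five levels, it is also undecidable whether the determinant is nonzero on boxes whose sides are all arbitrarily large. In both results the bandwidth is part of the input.

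## 1. Introduction and preliminaries

A Laurent polynomial $f$ in $d$ variables, with coefficient $f[a]$ at the exponent $a\in\mathbb Z^d$, defines on each box $\mathcal B\subset\mathbb Z^d$ the $d$-level banded Toeplitz matrix

$$T_{\mathcal B}(f)=\big(f[P-Q]\big)_{P,Q\in\mathcal B}.\tag{1}$$

We write $T_{n_1,\dots,n_d}(f)$ when the box has $n_1\times\dots\times n_d$ points. Over $\mathbb F_p$, this matrix describes one step of a linear cellular automaton with null boundary. The automaton is reversible when the determinant is nonzero. If the nullity is $\nu$, every reachable configuration has $p^\nu$ predecessors. For $d=2$, let $\nu_n(f)$ be the nullity of $T_{n,n}(f)$.

For $d=1$, the dependence on the size is well understood. Yang, Wang and Xiang [14] and Du et al. [4] showed that reversibility is periodic and gave algorithms for it. Wang and Wang [13] proved that determinants and inverses are periodic, because the companion matrix of the band has finite order. The same fact makes the nullity eventually periodic. Thus one finite computation describes all sizes.

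For $d\ge2$, reversibility on the infinite lattice is undecidable for general cellular automata [8] but decidable for linear ones [7]. On finite boxes, criteria are known for special linear rules, through Chebyshev polynomials [12] and Kronecker sums [2]. Undecidability is known in two related settings. A finite automaton walking on an empty rectangle can simulate a counter machine (see [9]), and Turing machines can be embedded in group rings of certain nonabelian groups [6]. A scalar band has neither internal states nor a nonabelian group available, and we know of no published undecidability result for the matrices (1).

In this paper we show that the one-level theory has no algorithmic counterpart with two levels. From a counter machine we compute $f\in\mathbb Z[x^{\pm1},y^{\pm1}]$ such that, over every field, $\nu_n(f)$ is eventually constant if the machine does not halt, and $\limsup\nu_n(f)/n>0$ if it does (Theorem 3). Hence eventual periodicity and boundedness of the nullity are undecidable over each $\mathbb F_p$. The main tool is that a suitable *factor* of the band acts on the boundary as a *numerator*, up to an error that moves everything towards one corner. We write the machine into this numerator and arrange that it cannot undo that movement. We also prove that invertibility on arbitrarily large boxes is undecidable with five levels (Theorem 4).

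There are four sections. Section 2 reduces a two-level matrix to a matrix on the boundary of the square. Section 3 constructs the bands and proves the undecidability results. Section 4 lists what remains open.

All matrices are over an arbitrary fixed field. We identify vectors on $\mathbb Z^d$ with series, so that $T_{\mathcal B}(f)u$ is the restriction of $fu$ to $\mathcal B$. Definition (1) also applies to power series, for which $T_{\mathcal B}(ab)=T_{\mathcal B}(a)T_{\mathcal B}(b)$. A nonzero entry $(l,k)$ of a matrix is called an *edge* $k\to l$. If $A$ has no cycle, then $I-A$ is invertible. The principal submatrix on an index set $Z$ is $A_Z$, and $e_k$ is a unit vector.

## 2. Boundary matrices for two-level Toeplitz structure

### 2.1. Nullity from the boundary

In $\mathcal B=[0,n_1]\times[0,n_2]$, let $\partial^-$ consist of the left and bottom sides, and $\partial^+$ of the top and right sides. The following is a case of the nullity theorem [5].

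**Theorem 1.** *If $T_{\mathcal B}(F)$ is invertible, then $T_{n_1,n_2}(F/(xy))$ has the same nullity as the submatrix of $T_{\mathcal B}(F)^{-1}$ with rows $\partial^+$ and columns $\partial^-$.*

*Proof.* The first matrix is the submatrix of $T_{\mathcal B}(F)$ with rows $\mathcal B\setminus\partial^-$ and columns $\mathcal B\setminus\partial^+$. Its kernel consists of the $u$ that vanish on $\partial^+$ and for which $T_{\mathcal B}(F)u$ is supported on $\partial^-$. The map $u\mapsto T_{\mathcal B}(F)u$ identifies the two kernels. ∎

Now let $n_1=n_2=n$. For $0\le k\le2n$, let $Q_k\in\partial^-$ and $P_k\in\partial^+$ be the ends of the diagonal $i-j=k-n$. Then

$$P_l-Q_k=\begin{cases}(l,\ k)&k,l\le n,\\(2n-k,\ 2n-l)&k,l\ge n,\\(n,\ n+k-l)&k<n<l,\\(n+l-k,\ n)&l<n<k.\end{cases}\tag{2}$$

Define two matrices of order $2n+1$:

$$W_n(F)=\big(T_{\mathcal B}(F)^{-1}(P_l,Q_k)\big)_{l,k},\qquad B_n(\gamma)=\big(\gamma[P_l-Q_k]\big)_{l,k}.$$

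Reflection in the centre of the square shows that both are *persymmetric*: the entries $(l,k)$ and $(2n-k,2n-l)$ agree. If $F$ is a power series with constant term $1$, then $W_n(F)=B_n(1/F)$.

**Example 1.** For $F=1-x^2y^2$, the matrix $B_n(1/F)$ is diagonal, with entry $1$ at even $k$ and $0$ at odd $k$. Hence $\nu_n(x^{-1}y^{-1}-xy)=n$.

### 2.2. A factor that acts as a numerator

Put $\varepsilon=1/400$ and

$$C_+=\{(i,j):0\le i<(1+\varepsilon)j\},\quad C_-=\{(i,j):\varepsilon i\le j<0\},\quad \phi(i,j)=(1+\varepsilon)j-i.$$

Both sets are closed under addition, and $\phi$ is positive on them.

**Theorem 2.** *Let $g$ and $h$ be Laurent polynomials with constant term $1$ whose other exponents lie in $C_+$ and $C_-$ respectively. Then $T_{\mathcal B}(gh)$ is invertible, and*

$$W_n(gh)=B_n(h/g)+J,$$

*where $1/g$ is expanded as a power series and $J$ is persymmetric. Every edge $k\to l$ of $J$ satisfies $l<4\varepsilon k$ if $k\le n$, and $k-l>0.4n$ if $l<n<k$.*

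*Proof.* All edges of $T_{\mathcal B}(gh)-I$ and $T_{\mathcal B}(h)-I$ increase $\phi$. So both Toeplitz matrices are invertible, and their inverses are finite geometric series.

Fix $Q=Q_k$ and let $\delta$ be the monomial with exponent $Q$. Split $v=\delta/g$ into its parts $v_{\rm in}$ and $v_{\rm out}$ inside and outside $\mathcal B$. Let $u$ be the vector supported on $\mathcal B$ such that $hu=hv$ on $\mathcal B$. If $P\in\partial^+$ and $b\in C_-$, then $P-b\notin\mathcal B$. Therefore

$$u[P]=(hu)[P]=(h/g)[P-Q]\qquad(P\in\partial^+).$$

The series $r=h(u-v)$ vanishes on $\mathcal B$. Since $h(u-v_{\rm in})=hv_{\rm out}$ on $\mathcal B$, both $u-v_{\rm in}$ and $r$ are supported on points

$$Q+a+b,\qquad a\in C_+,\quad Q+a\notin\mathcal B,\quad b\in C_-\cup\{0\}.$$

We have $ghu=h\delta+gr$, and $h\delta=\delta$ on $\mathcal B$. Hence column $k$ of $J$ is the restriction to $\partial^+$ of $-T_{\mathcal B}(gh)^{-1}\big((gr)|_{\mathcal B}\big)$.

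A point $Q+a+b$ in the support of $r$ contributes to $(gr)|_{\mathcal B}$ only if both its coordinates are at most $n$. It lies outside $\mathcal B$, so it then has a negative coordinate, and $|b_1|>\min(a_1,a_2)$. Put $d=\min(k,2n-k)$. Since $Q+(d,d)\in\mathcal B$ and $Q+a\notin\mathcal B$, we have $a_2>d/(1+\varepsilon)$. Also $\phi(a)\ge a_2-\min(a_1,a_2)$ and $\phi(b)\ge(1-2\varepsilon)|b_1|$. Thus every edge of $J$ satisfies

$$\phi(P_l-Q_k)\ge\phi(a+b)\ge(1-2\varepsilon)a_2>(1-3\varepsilon)d.$$

Now use (2). If $k\le n$, this inequality excludes $l\ge n$ and gives $l<4\varepsilon k$. If $l<n<k$, then $d\ge n-(k-l)$, and it gives $2(k-l)>(1-4\varepsilon)n$. ∎

## 3. Undecidable nullity and determinant over $\mathbb F_p$

A counter machine has finitely many states and finitely many counters with values in $\mathbb Z_{\ge0}$. Each step is determined by the state and by which counters are zero, and it changes each counter by at most one. We use two classical results.

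**Proposition 1** (Minsky [10]). *It is undecidable whether a two-counter machine started with zero counters halts.*

**Proposition 2** (Pólya [11]). *Let $S$ be a finite set of primes and $c>0$. Only finitely many pairs of positive integers $a,b$ with all prime factors in $S$ satisfy $0<|a-b|\le c$.*

### 3.1. Counter machines as rational series

Fix a two-counter machine $\mathcal M$ with initial state $s_0$. We first turn halting into periodicity, in the spirit of [1]. Add a third counter that increases at every step of $\mathcal M$. In the halting state, the new machine decreases all positive counters until they are zero, and then returns to $s_0$.

A periodic orbit of the new machine cannot stay in the halting state, and it cannot avoid that state. It therefore contains a complete run of $\mathcal M$ from zero counters. So there is no periodic configuration if $\mathcal M$ does not halt, and $(s_0;0,0,0)$ is periodic if it does.

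Following Conway [3], we store counters as exponents of primes. The ratio of consecutive primes tends to $1$, so we can fix eight distinct primes $q_c,q_c'$ $(0\le c\le3)$ with

$$1<\alpha:=q_0/q_0'<1.001,\qquad \alpha^{-1/3}<q_c/q_c'<\alpha^{1/3}\quad(c=1,2,3).$$

A state $s$ and a positive integer $t$ represent the configuration whose counters are the exponents of $q_1,q_2,q_3$ in $t$. Put $L=q_1'q_2'q_3'(q_0q_0')^8$. When $L\mid t$, one step sends $(s,t)$ to $(s',\mu t)$. Here $\mu$ is the product of the ratios $q_c/q_c'$, each raised to the change in counter $c$. Thus $\alpha^{-1}<\mu<\alpha$, and $s',\mu$ depend only on $s$ and $t\bmod q_1q_2q_3$. Changing $t$ by a power of $\alpha$ does not change the configuration.

Give the pairs $(s,r)$, $0\le r\le8$, distinct *labels* $\chi(s,r)$ of the form $10\cdot2^a+4$. Let $N$ be a multiple of $10$ larger than twice every label. The *node* $\langle s,r,t\rangle$ is the integer $Nt+\chi(s,r)$, and $t$ is its *value*. For each $(s,t)$ with $L\mid t$, put

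$$v_r=\langle s,r,\alpha^rt\rangle\quad(0\le r\le8),\qquad v_r'=\langle s',0,\mu\alpha^{r-4}t\rangle\quad(1\le r\le7).$$

We call $v_0,\dots,v_8$ a *ladder*. Different ladders are disjoint. Identifying nodes with unit vectors, define a matrix $E$ on the nonnegative integers by

$$Ev_r=v_{r+1}+v_r'-v_{r-1}',$$

where undefined terms are zero. All other columns of $E$ are zero. The edges $v_r\to v_{r+1}$ are *climbs*, and the others are *drops*. A climb multiplies the value by $\alpha$. A drop changes the label and multiplies the value by one of finitely many numbers smaller than $\alpha^{-3}$. The drops telescope:

$$(I-E)(v_a+\dots+v_b)=v_a-v_{b+1}+v_{a-1}'-v_b'.\tag{3}$$

On a complete ladder they cancel. The machine therefore advances from $v_0$ only when the ladder is cut off by the size of the matrix.

**Lemma 1.**

*(a) If $\mathcal M$ does not halt, then $E$ has no cycle.*

*(b) Let $Z$ be an interval of nonnegative integers starting at a multiple of $N$. If $k\in Z$ and $\alpha^8k+N\le\max Z$, then $e_k=(I-E_Z)u$ for some $u$ supported on indices at most $\alpha^8k+N$.*

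*(c) Write $E(x,y)=\sum E(i,j)x^iy^j$. Then $1/(1-xy)-E(x,y)$ is a finite sum of terms $\pm x^iy^j/(1-m)$. In each term $m=x^{Na}y^{Nb}$ with $a,b\ge1$, the ratio $a/b$ is $1$, $\alpha$ or smaller than $\alpha^{-3}$, and $i-Na<N$.*

*Proof.* (a) A cycle must contain a drop. Climbs preserve the configuration and drops perform one step, so a cycle would give a periodic configuration.

(b) If $k$ is on no ladder, take $u=e_k$. If $k=v_a$, then (3) sends $v_a+\dots+v_8$ to $v_a+v'_{a-1}$. If $v'_{a-1}$ is defined and lies in $Z$, subtract the sum of its ladder, or the node itself if it is on no ladder. Its value is smaller than that of $v_a$, so the bound holds.

(c) Fix $s$, $r$, one of the three terms of $Ev_r$, and a residue of $t$ modulo $Lq_1q_2q_3$. As $t$ runs through the positive integers with this residue, the edges form one such geometric series. Finally, $1/(1-xy)=\sum_{i<N}x^iy^i/(1-x^Ny^N)$. ∎

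### 3.2. Construction of the band

The construction has four steps. Each is effective and uses integer coefficients.

**Step 1: the denominator.** Among the monomials $m$ of Lemma 1(c), let $S_1$ be the set of those with ratio $1$ or $\alpha$, and $S_2$ the set of the others. Put $G_i=\prod_{m\in S_i}(1-m)$ and $G=G_1G_2$.

**Step 2: separating the two sets of directions.** For $m_1\in S_1$ and $m_2\in S_2$, the group generated by $m_1,m_2$ has finite index in the group of monomials. Choose a positive power $\omega$ of $x^{-400}y^{-1}$ that lies in all these groups. Then $1-\omega$ lies in each ideal $(1-m_1,1-m_2)$ of $\mathbb Z[x^{\pm N},y^{\pm N}]$.

The product of these ideals lies in $(G_1,G_2)$, because a choice of one member from every pair uses all of $S_1$ or all of $S_2$. Hence, with $h_0=(1-\omega)^{|S_1||S_2|}$, the series $\pi=h_0/G$ has the form $b_1/G_1+b_2/G_2$ with Laurent polynomials $b_1,b_2$. So we can compute $H>0$ such that every exponent $(i,j)$ of $\pi$ lies in $N\mathbb Z^2$ and satisfies

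$$j-H\le i\le\alpha j+H\qquad\text{or}\qquad i\le\alpha^{-3}j+H.\tag{4}$$

**Step 3: the numerator.** Let $K$ be a multiple of $N$, and put $M=20K+1$. Sum over the terms of Lemma 1(c) to define

$$h=h_0+\sum\pm\,y^Mx^iy^j\,m^{-\kappa}\,\frac{G}{1-m}.$$

In each summand, $\kappa$ is the least integer that makes all its $y$-exponents negative. As $K$ grows, these $y$-exponents stay bounded and the $x$-exponents tend to $-\infty$. We can therefore fix $K$ so that:

- all exponents of $h-1$ lie in $C_-$ and have second coordinate at least $-K$;
- $K\ge\deg_xG$ and $K\ge(N+H)/(\alpha-1)$.

**Step 4: the corner.** Put $c_a=15K+1+2a$ for $0\le a<K$. Let $\psi$ be a polynomial with exponents in $\Omega=\{(l,c_a):0\le l,a<K\}$, to be chosen in Lemma 2. Define

$$g=G\sum_{e=0}^{9}(-G\psi)^e,\qquad f=\frac{gh}{xy}.\tag{5}$$

Theorem 2 applies to $g$ and $h$. By Theorem 1, $\nu_n(f)$ is the nullity of $W=W_n(gh)$.

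The series $1/g$ equals $1/G+\psi$ plus terms $G^{e-1}\psi^e$ with $e\ge10$. It follows that

$$\frac hg=y^M\Big(\frac1{1-xy}-E(x,y)\Big)+\pi+\zeta,\tag{6}$$

where every exponent $(i,j)$ of $\zeta$ satisfies

$$i<K\qquad\text{or}\qquad i+M\le j/3.\tag{7}$$

Indeed, the extra terms caused by the factors $m^{-\kappa}$ have $i<N$, and the terms of $h\psi$ have $i<K$. The terms of $hG^{e-1}\psi^e$ with $e\ge10$ have $i\le2eK$ and $j\ge14eK$.

**Lemma 2.** *One can compute $\psi$ so that, for all large $n$ and $0\le a<K$, column $c_a$ of $W$ is $e_a$.*

*Proof.* For $(l,k)\in\Omega$, the entry $W(l,k)$ is a sum over the paths from $Q_k$ to $P_l$ inside $\mathcal B$, where a step $b\ne0$ has weight $-(gh)[b]$. Every step increases $\phi$. So these paths stay within a bounded distance of the corner $(0,n)$, and the entry is independent of $n$ for large $n$.

This entry equals $\psi[l,k]$ plus an integer polynomial in the coefficients $\psi[b]$ with $\phi(b)<\phi(l,k)$. We choose the coefficients in order of increasing $\phi$, so that the first $K$ entries of column $c_a$ are those of $e_a$.

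The remaining entries vanish. The matrix $J$ contributes nothing, since $4\varepsilon c_a<K$. For $K\le l\le n$, the three parts of (6) contribute nothing, since $c_a<M$, $c_a$ is odd, and (7) holds. For $l>n$ we have $\phi(P_l-Q_{c_a})<0$. ∎

### 3.3. Nullity with two levels

From now on $n$ is large, and all implied constants depend only on $\mathcal M$. Put

$$\mathcal I=[K,\,2n-M-K],\qquad k^*=2n-M-k,\qquad A(l,k)=W(l,k+M)\quad(l,k\in\mathcal I).$$

By Theorem 2 and (6),

$$A=D+\Pi+R,\qquad D=I-\widetilde E.$$

Here $\widetilde E$ comes from $y^ME(x,y)$, $\Pi$ from $\pi$, and $R$ from $\zeta$ and $J$. Each matrix is invariant under the *mirror symmetry*, which replaces $k\to l$ by $l^*\to k^*$. By (2), the edges $k\to l$ are of four kinds.

| kind | range | exponent $(i,j)$ |
|---|---|---|
| left | $k\le n-M,\ l\le n$ | $(l,\ k+M)$ |
| right | $k\ge n-M,\ l\ge n$ | $(k^*,\ l^*+M)$ |
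| outward | $k<n-M,\ l>n$ | $(n,\ k+l^*+2M-n)$ |
| inward | $k>n-M,\ l<n$ | $(k^*+l-n,\ n)$ |

In all cases $l-k=M+i-j$. Right edges are the mirror images of left edges. Outward and inward edges are called *crossing*. The exponents of $y^ME(x,y)$ and $\pi$ satisfy $i\le\alpha j+O(1)$, so the table gives

$$k,\ l^*\ge n/\alpha-O(1)\quad\text{for every crossing edge of }\widetilde E\text{ or }\Pi.\tag{8}$$

The *class* of an index is its residue modulo $10$. Modulo $10$, the exponents of $y^ME(x,y)$ are $(4,5)$ and those of $\pi$ are $(0,0)$. This has the following consequences.

- The edges of $\widetilde E$ preserve the class. Its left edges lie in class $4$, and its right edges lie in the odd class $2n-5$. It has outward edges only if $n\equiv4$, and inward edges only if $n\equiv5\pmod{10}$.
- The edges of $\Pi$ raise the class by one. Its left edges start in class $9$, and its right edges start in class $2n-1$. It has crossing edges only if $10\mid n$.

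To measure movement along the boundary, put $\hat k=k+M$ if $k$ is in class $9$, and $\hat k=k$ otherwise. Define

$$\rho(k)=\frac{\min(\hat k,n)}{\min(\widehat{k^*},n)}.$$

Then $\rho(k^*)=1/\rho(k)$ and $\rho(k)\ge\min(k,n)/n$. Uniformly for $k\le n$, we have $\rho(k)=(1+o(1))\hat k/n$.

A matrix has *gain at most $\beta$* if $\rho(l)\le\beta\rho(k)$ for all its edges $k\to l$. These bounds multiply under matrix products and are preserved by the mirror symmetry. A matrix of gain less than $1$ is nilpotent.

**Lemma 3.** *The matrix $\Pi$ has gain at most $\alpha^3$. The matrix $R$ has gain at most $2/3$, it has no outward edges, and its left edges satisfy $l+M\le k/2$.*

*Proof.* By (4), a left edge of $\Pi$ has $\hat l=l\le\alpha(k+M)+H\le\alpha^2\hat k$. By (8), a crossing edge of $\Pi$ has $\rho(l)/\rho(k)\le\alpha^2+o(1)$.

Theorem 2 and (7) exclude outward edges of $R$. Every left edge of $R$ satisfies $l+M\le(k+M)/3$. For $\zeta$ this is (7), and for $J$ it follows from $l+M\le22l<88\varepsilon(k+M)$. In particular $k\ge2M$, so $l+M\le k/2$.

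An inward edge of $R$ has $i<0.6n$, that is, $k^*+l<1.6n$. Its ratio $\rho(l)/\rho(k)$ is $(1+o(1))\,\hat l\,\widehat{k^*}/n^2\le0.64+o(1)$. The right edges of both matrices follow by symmetry. ∎

**Lemma 4.** *If $\mathcal M$ does not halt, then $D$ is invertible, and $D^{-1}$ preserves classes and has gain at most $\alpha^{12}$.*

*Proof.* We treat each class separately. By symmetry we may omit the class that contains the right edges.

We first show that $\widetilde E$ has no cycle. Put $k_0=n-M$. By the table, an inward edge has the form $k_0+\Delta\to i+\Delta$, where $\Delta>0$ and $k_0\to i$ is an edge of $E$ with $i<n$. For large $n$ this edge of $E$ is a drop. Outward and inward edges do not occur together, so in a class other than $4$ all edges go in the same direction.

Suppose that class $4$ contains a cycle. If there are outward edges, no edge leaves their targets. So by Lemma 1(a), the cycle consists of left edges and at least one inward edge. All its indices are at most $n$. Each of its inward edges therefore has $\Delta\le M$ and ends below $k_0$. Such an edge is preceded and followed by left edges, so $k_0+\Delta$ and $i+\Delta$ are nodes.

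The labels are smaller than $N/2$. Hence the difference of the labels of $k_0+\Delta$ and $k_0$ equals the difference of the labels of $i+\Delta$ and $i$. A nonzero difference of powers of two determines both powers, whereas $k_0$ and $i$ have different labels. The common difference is therefore zero, and $\Delta=N\delta$ for a bounded positive integer $\delta$.

Let $t$ and $\sigma t$ be the values of $k_0$ and $i$, so that $\sigma<1$. Let the next inward edge of the cycle start at $k_0+N\delta'$. The path between the two inward edges leads in $E$ from the value $\sigma t+\delta$ to the value $t+\delta'$. So

$$\frac{\sigma(t+\delta')}{\sigma t+\delta}$$

is a quotient of products of our eight primes. In lowest terms, its numerator and denominator differ by $O(1)$. By Proposition 2 it belongs to a fixed finite set. It is also $1+O(1/n)$, so it equals $1$ for large $n$. Then $\delta'=\delta/\sigma>\delta$. This cannot hold all the way around a cycle, so $D$ is invertible.

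Now we bound the gain. If $k\le n/\alpha^{10}$, apply Lemma 1(b) with $Z=[K,n-M]$. The resulting $u$ is supported on indices at most $n/\alpha^2+N$. By (8), all edges from these indices are left edges, and they end in $Z$. So $Du=e_k$. Either $u=e_k$, or $k$ and the support of $u$ lie in class $4$ and the support is bounded by $\alpha^8k+N\le\alpha^9k$.

If $k>n/\alpha^{10}$, then $\rho(k)\ge\alpha^{-10}$. Every $l\ne k$ in the support of $D^{-1}e_k$ is the target of a left or crossing edge, so $\rho(l)\le\alpha+o(1)$. ∎

**Lemma 5.** *If $\mathcal M$ does not halt, then $A$ is invertible and $A^{-1}$ has gain at most $5/4$.*

*Proof.* We claim that $(D^{-1}\Pi)^{13}=0$. If $10\nmid n$, every edge of $\Pi$ goes from an odd class to an even class, so the square already vanishes.

Let $10\mid n$. Then $D$ is the identity outside the classes $4$ and $5$, and every edge of $\Pi$ that does not start in class $9$ is crossing. Any $13$ consecutive steps of $D^{-1}\Pi$ pass through the classes $0,1,2,3,4$ in order. They thus contain four consecutive crossing edges of $\Pi$.

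Consider the two middle ones. Applying (8) to their neighbours gives $k^*+l\ge2n/\alpha-O(1)$ for each. A crossing edge in the second case of (4) is inward and has $k^*+l\le(1+\alpha^{-3})n+H$. Since $1+\alpha^{-3}<2/\alpha$, both middle edges are in the first case of (4). Each then has $l-k\ge M-H$, so by the table it starts below $n-M+H$ and ends above $n-H$. As $M>2H$, two such edges cannot be consecutive. This proves the claim.

Therefore

$$(D+\Pi)^{-1}=\sum_{e=0}^{12}(-D^{-1}\Pi)^eD^{-1},$$

and this matrix has gain at most $\alpha^{192}<5/4$. The matrix $(D+\Pi)^{-1}R$ has gain at most $5/6$, so it is nilpotent. A second geometric series gives the result. ∎

**Theorem 3.** *From a two-counter machine $\mathcal M$ one can compute $f\in\mathbb Z[x^{\pm1},y^{\pm1}]$ and positive integers $M,N$ such that the following hold over every field.*

1. *If $\mathcal M$ does not halt, then $\nu_n(f)=M$ for all large $n$.*
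2. *If $\mathcal M$ halts, then there is $c>0$ with $\nu_n(f)\ge cn$ for all large $n\equiv1\pmod N$.*

*Proof.* Take $f$ from (5), with $\psi$ from Lemma 2.

(1) By Lemma 2 and persymmetry, row $2n-c_a$ of $W$ is the unit vector at $2n-a$. So every kernel vector vanishes in its last $K$ coordinates. Set these coordinates to zero, and prescribe arbitrarily the $M$ coordinates in $[0,M+K)\setminus\{c_0,\dots,c_{K-1}\}$.

By Lemma 5, the rows in $\mathcal I$ determine the coordinates in $\mathcal I+M$ uniquely. The first $K$ rows then determine the coordinates $c_a$ uniquely. It remains to check the last $M+K$ rows.

An edge of $W$ has $\phi(P_l-Q_k)\ge0$, so a column of bounded index is supported on bounded indices. Since $A^{-1}$ has bounded gain, the vector just constructed is supported on indices bounded independently of $n$. The last $M+K$ rows therefore vanish on it, and $\dim\ker W=M$.

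(2) Let $n\equiv1\pmod N$ and $Z=[K,n-M)$. The matrix $A$ has no outward edges. So the columns $Z+M$ of $W$ vanish outside the rows $Z$ and $O(1)$ other rows, and

$$\nu_n(f)\ge\dim\ker A_Z-O(1).$$

Comparing classes gives $E_Z\Pi_Z=\Pi_Z^2=0$, and hence $A_Z=(I-E_Z)(I+\Pi_Z)+R_Z$. By Lemma 3, the range of $R_Z$ is supported on indices at most $n/2$. By Lemma 1(b), it lies in the range of $I-E_Z$. Thus $\operatorname{rank}A_Z\le\operatorname{rank}(I-E_Z)$, and it suffices to find linearly many independent kernel vectors of $I-E_Z$.

The nodes in $Z$ are those with values between $K/N$ and $\theta=(n-M)/N-1$. Consider a ladder whose first node $v_0$ has value in $(\theta/\alpha^7,\theta/\alpha]$. Its last node in $Z$ is some $v_b$ with $1\le b\le6$. Put $\Psi(v_0)=v_b'$. By (3),

$$(I-E_Z)(v_0+\dots+v_b)=v_0-\Psi(v_0).\tag{9}$$

The value of $\Psi(v_0)$ lies in $(\theta/\alpha^6,\theta/\alpha^3)$. The map $\Psi$ performs one step of the machine. It gives the same result on first nodes that have the same state and whose values differ by a power of $\alpha$.

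Let $\ell$ be the period of $(s_0;0,0,0)$. Take $t\in(\theta/\alpha^2,\theta/\alpha]$ divisible by $L^{\ell+1}$ and coprime to $q_1q_2q_3$, and put $v=\langle s_0,0,t\rangle$. Each step uses up at most one factor $L$, so $\Psi$ can be applied $\ell+1$ times. The node $\Psi^\ell(v)$ has state $s_0$, and its value is $t$ times a power of $\alpha$. Therefore $\Psi^{\ell+1}(v)=\Psi(v)$.

There are at least $c'n$ such $t$, for some $c'>0$, and they give distinct nodes $\Psi(v)$. So $\Psi$ has at least $c'n/\ell$ cycles. Summing (9) over a cycle gives a nonzero kernel vector, and different cycles give disjoint supports. ∎

**Corollary 1.** *Fix a prime $p$. For $f\in\mathbb F_p[x^{\pm1},y^{\pm1}]$, each of the following properties of the sequence $\nu_n(f)$ is undecidable: being eventually constant, being eventually periodic, being bounded, and being $o(n)$.*

*Proof.* All four hold in case 1 of Theorem 3 and fail in case 2. Apply Proposition 1. ∎

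### 3.4. Determinant with three and five levels

The matrices of Theorem 3 have positive nullity for large $n$ even when the machine does not halt. With more levels we can control the determinant itself.

**Theorem 4.** *From $\mathcal M$ one can compute integer Laurent polynomials $f_3$ and $f_5$, in three and five variables, such that the following hold over every field.*

1. *If $\mathcal M$ does not halt, then $T_{n,n,2}(f_3)$ is invertible for every odd $n$. Moreover, for every odd $n$ and all $n_3,n_4$, the matrix $T_{n,n,n_3,n_4,n_5}(f_5)$ is invertible for infinitely many $n_5$.*
2. *If $\mathcal M$ halts, then for all large $n_1,n_2$ the matrix $T_{n_1,n_2,2}(f_3)$ is singular, and so is $T_{n_1,\dots,n_5}(f_5)$ whenever $n_3,n_4\ge2$.*

*Proof.* **Three levels.** Let $E_0$ have an edge of weight $1$ from $\langle s,0,t\rangle$ to $\langle s',0,\mu t\rangle$ whenever $L\mid t$. It has a cycle exactly when $\mathcal M$ halts, in which case one can start at $\langle s_0,0,L^\ell\rangle$. As in Lemma 1(c),

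$$\gamma=\frac1{1-xy}-E_0(x,y)=\frac{e}{G_0}$$

for polynomials $e,G_0$ with constant term $1$. The polynomial $b=G_0(1-\gamma)/(xy)$ has constant term $-1$. Define

$$f_3=(xyz)^{-1}+b-be\,z,\qquad\text{so that}\qquad T_{n_1,n_2,2}(f_3)=\begin{pmatrix}T(b)&T(1/(xy))\\-T(be)&T(b)\end{pmatrix}.$$

The lower left block is invertible, and its Schur complement is $T(1/(xy)+b/e)=T(1/(xy\gamma))$. By Theorem 1, the nullity is that of $(\gamma[P-Q])_{P\in\partial^+,\,Q\in\partial^-}$.

Suppose that $\mathcal M$ does not halt and $n$ is odd. All nodes are even, so by (2) the matrix $B_n(\gamma)$ is the direct sum of $I-E_0$ on $[0,n)$, an entry $1$, and a mirror copy of the first block. It is therefore invertible.

Suppose that $\mathcal M$ halts. Add the columns $Q=(0,n_2-j)$ as $j$ runs through a cycle of $E_0$. The sum vanishes on the top side, because $I-E_0$ annihilates the sum of the cycle. It vanishes on the right side for large $n_1$, because the exponents of $\gamma$ satisfy $i\le2j$. So the matrix is singular.

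**Five levels.** Put

$$\Phi(x,y,z,w)=f_3+wz^4+w^3(z^2+z^{-2}),\qquad f_5=(w^{-3}-1)\,\Phi(x,y,z_1/z_2,w).$$

The $(z_1,z_2)$-rectangle splits into antidiagonals. Hence $T_{n_1,\dots,n_5}(f_5)$ is a direct sum of matrices

$$T_{n_1,n_2,k,n_5}\big((w^{-3}-1)\Phi\big),\qquad1\le k\le\min(n_3,n_4),\tag{10}$$

and each such $k$ occurs. For $k=2$ the summand is $T_{n_1,n_2,2}(f_3)\otimes T_{n_5}(w^{-3}-1)$. This proves (2).

Now suppose that $\mathcal M$ does not halt and $n_1=n_2=n$ is odd. Regard $X(w)=T_{n,n,k}(\Phi)$ as a matrix polynomial in $w$. We claim that $\det X\ne0$. The coefficient of $w^3$ is $I\otimes Y$, where $Y=T_k(z^2+z^{-2})$ is symmetric. If $4\mid k$, then $Y$ is invertible and the claim follows.

Otherwise put $r=\lceil k/4\rceil$. The kernel of $Y$ has the basis $\sum_{i=0}^{r-1}(-1)^ie_{a+4i}$, where $a$ ranges over $\{0\}$, $\{0,1\}$ or $\{1\}$ according as $k\equiv1,2$ or $3\pmod4$. Let $\kappa\in\{1,2\}$ be its dimension. Extend this basis and transform $X$ by congruence. The complementary block has an invertible coefficient of $w^3$, and the off-diagonal blocks have degree at most one. So the Schur complement on the kernel is

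$$-(r-1)wI+r\,T_{n,n,\kappa}(f_3)+O(w^{-1}).$$

This is invertible over the Laurent series in $w^{-1}$. If $r\ne1$ in the field, the first term dominates. If $r=1$ in the field, the second term dominates, and both $T_{n,n,1}(f_3)=T(b)$ and $T_{n,n,2}(f_3)$ are invertible. The claim follows.

Finally take $n_5=3(q-1)$ with $q$ prime, and put $\sigma_q=1+w^3+\dots+w^{3(q-1)}$. A kernel vector of (10) is a vector polynomial $u(w)$ of degree less than $n_5$ such that the coefficients of $Xu$ in degrees $0,\dots,n_5+2$ have period $3$. Then $\sigma_q$ divides $Xu$. If $\sigma_q$ is coprime to $\det X$, it divides $u$, and so $u=0$. The polynomials $\sigma_q$ are pairwise coprime. Thus all but finitely many $q$ work for all the summands (10) at once. ∎

**Corollary 2.** *Fix a prime $p$. It is undecidable whether a five-dimensional scalar linear cellular automaton over $\mathbb F_p$ with null boundary is reversible on boxes whose shortest side is arbitrarily large.*

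*Proof.* Apply Theorem 4 and Proposition 1. ∎

## 4. Conclusion

With one level, the nullity of a banded Toeplitz matrix over $\mathbb F_p$ is always eventually periodic in the order. We have shown that with two levels and scalar entries it is undecidable whether this happens, even for bands whose nullity is known to be either eventually constant or of linear growth along a progression. With five levels, invertibility on arbitrarily large boxes is undecidable as well.

Our two-level construction always has $M>0$, so it does not settle whether invertibility on arbitrarily large boxes is decidable with two levels. We also leave that question open for three and four levels, and for cubes.
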